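# Label Pruning Concentrates at the Optimal Rate for Any Number of Labels

Claude

*Autonomous unpublished manuscript*

We study label pruning in multiclass-multilabel problems whose label set may be much larger than the sample. Dekel and Shamir proved that the risk of the pruned classifier lies within roughly $m^{-1/6}$ of its expectation, where $m$ is the sample size. We show that the correct rate is $m^{-1/2}$, and we obtain the best possible constant in the exponent of the tail bound. For the Hamming loss, each tail at distance $t$ has probability at most $62e^{-2mt^2}$, whatever the number of labels, the number of labels predicted per instance, and the dependence among them. We also bound the gain from pruning. Under a power law with exponent $1<r<2$, the gain is within $O(m^{-(1-1/r)})$ of the best attainable one, with no condition on the size of the label set, and no pruning procedure has a better worst-case rate.

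## 1 Introduction

A multiclass-multilabel classifier assigns to each instance a few labels out of $k$ candidates. When the labels come from collaborative tagging, $k$ can exceed the number $m$ of available examples. Dekel and Shamir [9] proposed a simple way to improve a given classifier in this regime. One counts the true and false positives of each label on a validation sample, and forbids the labels that appear to do more harm than good.

Most of these decisions rest on very few examples, and many are wrong. The main theorem of [9] says that their combined effect is nonetheless predictable. Let $R_\varphi$ be the risk after pruning, $s$ the maximal number of labels per instance, and $\gamma$ the cost of a false positive. Their Thm. 2 states that for every $\epsilon>0$,

$$\Pr\left(|R_\varphi-\mathbb E R_\varphi|>\frac{2m^{-1/6+\epsilon}}{\gamma(1-\gamma)}+m^{2/3}e^{-m^{2\epsilon}}\right)\le 2sm^{2/3}e^{-m^{2\epsilon}}. \tag{1}$$

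This bound is free of $k$, but it decays slowly. Take $\gamma=0.1$ and $m=870{,}000$, which is 30% of the Wikipedia corpus described in [9]. The deviation allowed by Eq. (1) then exceeds 2, although the risk lies in $[0,1]$.

In this paper we prove that, with probability at least $1-\delta$,

$$|R_\varphi-\mathbb E R_\varphi|\le\sqrt{\frac{\max\{\gamma,1-\gamma\}\log(124/\delta)}{m}} . \tag{2}$$

In the same example, with $\delta=0.01$, this is below $0.0032$. Eq. (2) follows from a distribution-dependent bound whose exponent is optimal for every $\gamma$ and $s$. The same analysis removes the condition $m\gg k^{2-r}$ from the power-law guarantee of [9] for $1<r<2$. It also gives the rate $m^{-1/2}$ for rules that delete a label only in certain contexts.

The difficulty is that the pruning decisions are dependent, and that a single example can reverse any of them. We address it by measuring, in relative entropy, how far the distribution of the sample must be distorted in order to move the risk. Each label is charged only for the distortion of the examples on which it is predicted, so nothing is charged more than $s$ times. The main step shows that this partial charge controls the probability of a wrong decision with no multiplicative loss.

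### Related Work

We know of no improvement of Eq. (1) for general $s$. The closest result is that of McAllester and Ortiz [16], who prove concentration at rate $m^{-1/2}$ for the error of a histogram rule. Up to tie-breaking and scaling, this is the case $s=1$, $\gamma=1/2$. Sabato and Shalev-Shwartz [18] study the same predictor and compare it with the Bayes rule. The proof in [16], like later work on the missing mass [4, 5], uses the negative association of the counts in disjoint cells. That property fails when labels are predicted together. Ayed et al. [2] allow several features per example, but take them to be independent. Feldman et al. [10] study the different problem of estimating the probability of a data-dependent event, and rely on [16] for concentration.

If the sample size were Poisson, the pruning decisions would form a read-$s$ family, and the inequalities of [11, 12] would apply. Returning to a fixed sample size by conditioning costs a factor of order $\sqrt m$ in probability. Our charging scheme is modeled on those inequalities and avoids this cost.

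Several of our tools are borrowed. Deriving concentration by conditioning on the bad event is Marton's method [15]. The second part of Lemma 2 applies the argument of Anari et al. [1], which turns variance bounds under all tilts into an entropy bound; see [3, 8] for related inequalities. Lemma 4 builds on the refinement of Pinsker's inequality in [17]. Its dual form is the Kearns–Saul inequality [13], which is applied to the missing mass in [5, 16].

## 2 Setting and Notation

We use the model of [9]. Examples $(\mathbf x,\mathbf y)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}^k$. A fixed initial classifier $h:\mathcal X\to\{0,1\}^k$ outputs at most $s$ labels per instance. We do not need $\mathbf y$ to be sparse. For $\gamma\in(0,1)$, the loss of a prediction $\hat{\mathbf y}$ is

$$\frac1s\sum_{j=1}^k\Big((1-\gamma)\mathbb 1(\hat y_j=0,y_j=1)+\gamma\,\mathbb 1(\hat y_j=1,y_j=0)\Big).$$

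The choice $\gamma=1/2$ gives the normalized Hamming loss. The risk of a classifier is its expected loss, and $R_0$ is the risk of $h$. We write $\bar\gamma=\max\{\gamma,1-\gamma\}$. Logarithms are natural.

Deleting label $j$ from $h(\mathbf x)$ changes the loss by $Z_j/s$, where

$$Z_j=h(\mathbf x)_j\,(y_j-\gamma).$$

The vector $Z$ has at most $s$ nonzero coordinates. Define

$$p_{j,11}=(1-\gamma)\Pr(h(\mathbf x)_j=1,y_j=1),\qquad p_{j,10}=\gamma\Pr(h(\mathbf x)_j=1,y_j=0),$$

$$p_j=\Pr(Z_j\ne0),\qquad \mu_j=\mathbb EZ_j=p_{j,11}-p_{j,10},\qquad \pi_j=p_{j,11}+p_{j,10}.$$

Then $\sum_jp_j\le s$. Labels with $\mu_j=0$ do not affect the risk, so we let $J=\{j:\mu_j\ne0\}$ and assume that $J$ is nonempty. Our bounds involve the quantities

$$\kappa_j=p_j-\frac{p_{j,11}^{\gamma}\,p_{j,10}^{1-\gamma}}{\gamma(1-\gamma)},\qquad v=\frac1s\sum_{j\in J}\frac{\mu_j^2}{\kappa_j}.$$

The following lemma identifies $\kappa_j$ as a Chernoff rate and shows that $v$ is bounded. All proofs are in the appendix.

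**Lemma 1.** *For $j\in J$, let $\sigma_j$ be the sign of $\mu_j$. Then*

$$\kappa_j=\sup_{\eta>0}\big(1-\mathbb Ee^{-\eta\sigma_jZ_j}\big)>0\qquad\text{and}\qquad \frac{\mu_j^2}{\kappa_j}\le\bar\gamma\min\{p_j,2\pi_j\}.$$

*In particular, $v\le\bar\gamma$.*

## 3 The Pruning Method

An i.i.d. sample of size $m$ gives independent copies $Z^1,\dots,Z^m$ of $Z$. The method of [9] prunes label $j$ exactly when $\sum_iZ^i_j<0$. The risk of the resulting classifier is the random variable

$$R_\varphi=R_0+\frac1s\sum_{j}\mu_j\mathbb 1(\text{label }j\text{ pruned}).$$

An oracle would prune the labels with $\mu_j<0$, and would lower the risk by

$$G=\frac1s\sum_{j:\mu_j<0}|\mu_j|.$$

For $j\in J$, let $E_j$ be the event that the method and the oracle disagree on label $j$. Then

$$R_\varphi=R_0-G+F,\qquad\text{where}\quad F=\frac1s\sum_{j\in J}|\mu_j|\,\mathbb 1(E_j). \tag{3}$$

We need to understand both the fluctuations and the size of $F$.

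## 4 Theoretical Analysis

Our main result controls the fluctuations.

**Theorem 1.** *For all $m,k,s,\gamma,h,\mathcal D$ and all $t>0$, each of $\Pr(R_\varphi-\mathbb ER_\varphi\ge t)$ and $\Pr(R_\varphi-\mathbb ER_\varphi\le-t)$ is at most*

$$\min\left\{\exp\Big(-\frac{mt^2}{2v}\Big),\ 62\exp\Big(-\frac{mt^2}{v}\Big)\right\}.$$

Since $v\le\bar\gamma$, Eq. (2) follows. For the Hamming loss the second bound is at most $62e^{-2mt^2}$. This is the exponent in Hoeffding's inequality for an average of $m$ independent variables in $[0,1]$.

The idea of the proof is as follows. The event $E_j$ has probability at most $e^{-m\kappa_j}$, and changing that probability by $\Delta_j$ costs at least $m\kappa_j\Delta_j^2$ in relative entropy. Sparsity implies that these costs add up to at most $2s$ times the cost for the whole sample, which gives the first bound. The factor 2 arises because each label also pays for examples on which it is not predicted. For the second bound we drop that part of the cost, and show that label $j$ loses only an additive $O(p_j)$. These losses sum to $O(s)$, however many labels there are.

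Neither the rate nor the exponent can be improved. Let $\Phi$ denote the standard normal distribution function.

**Theorem 2.** *Fix $\gamma$, $k\ge s$ and $z>0$. There are problems indexed by $m$, and numbers $t_m$, such that as $m\to\infty$,*

$$v\to2\gamma(1-\gamma),\qquad \frac{mt_m^2}{v}\to\frac{z^2\Phi(z)^2}{2},\qquad \Pr(R_\varphi-\mathbb ER_\varphi\ge t_m)\to\Phi(-z).$$

*Consequently, no upper tail bound $C\exp(-cmt^2/v)$ with constants $C$ and $c>1$ holds for all problems. For $\gamma=1/2$, no bound $C\exp(-cmt^2)$ with $c>2$ holds for all problems.*

We turn to the gain from pruning. Thm. 3 of [9] bounds $\mathbb EF$ by $\frac1s\sum_j\sqrt{\pi_j/m}$. If $\pi_j=O(j^{-r})$ with $r<2$, this is $O(\sqrt{k^{2-r}/m})$, which grows with $k$. However, a rare label can cost no more than $\pi_j$. Combining this truncation, familiar from distribution estimation [6], with the tools behind Thm. 1 gives a high-probability guarantee that is free of $k$.

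**Theorem 3.** *Let $B=\frac1s\sum_j\min\{\pi_j,\sqrt{\pi_j/(em)}\}$. Then $R_0-\mathbb ER_\varphi\ge G-B$, and with probability at least $1-\delta$,*

$$R_0-R_\varphi\ \ge\ G-B-\sqrt{\frac{v\log(1/\delta)}{m}}.$$

*Suppose that $\pi_j\le Aj^{-r}$ for all $j$. Then, with constants depending only on $A$ and $r$,*

$$sB=\begin{cases}O(m^{-(1-1/r)})&1<r<2,\\ O(m^{-1/2}\log m)&r=2,\\ O(m^{-1/2})&r>2.\end{cases}$$

*Conversely, for $1<r<2$ there is $c=c(A,r,\gamma)>0$ with the following property. For every $m$ and every procedure that chooses the pruned labels from the sample, some problem with $\pi_j\le Aj^{-r}$ has expected gain at most $G-c\,m^{-(1-1/r)}/s$.*

Thus, under any fixed power law with $r>1$, pruning achieves the gain of the oracle in the limit, however fast $k$ grows.

Dekel and Shamir also ask about rules that act on a label depending on which other labels appear. The rate $m^{-1/2}$ extends to deletion rules of this kind. For each $j$, fix a family $\mathcal G_j$ of at most $N$ measurable functions $\mathcal X\to\{0,1\}$. A typical member indicates that $h(\mathbf x)$ contains one given label but not another. Choose $\hat g_j\in\mathcal G_j$ to minimize $\sum_iZ^i_j\,g(\mathbf x_i)$, breaking ties in a fixed order, and delete label $j$ from $h(\mathbf x)$ when $\hat g_j(\mathbf x)=1$.

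**Theorem 4.** *Let $R$ be the risk of this classifier. For $t>0$, each of $\Pr(R-\mathbb ER\ge t)$ and $\Pr(R-\mathbb ER\le -t)$ is at most $\exp\big(-mt^2/(28+8\log N)\big)$.*

## 5 Conclusions

We showed that the risk of a pruned classifier fluctuates on the scale $m^{-1/2}$, even when most labels are barely observed and the labels are arbitrarily dependent. The exponent of our bound is already attained by a problem with a single pruning decision.

Some constants remain open. We do not know whether the factor 62 can be removed. We have also not determined the best exponent for the lower tail alone, or the best distribution-free exponent when $\gamma\ne1/2$. Rules that replace one label by another are not covered by Thm. 4, and are a natural next step.

## A Technical Proofs

### A.1 Proof of Lemma 1

Put $a=p_{j,11}/(\gamma(1-\gamma))$ and $b=p_{j,10}/(\gamma(1-\gamma))$. Then $p_j=\gamma a+(1-\gamma)b$ and $\kappa_j=p_j-a^\gamma b^{1-\gamma}$. For real $\theta$,

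$$1-\mathbb Ee^{-\theta Z_j}=p_j-\gamma ae^{-\theta(1-\gamma)}-(1-\gamma)be^{\theta\gamma}.$$

By the weighted AM-GM inequality, the supremum of this expression is $\kappa_j$. It is attained at $\theta=\log(a/b)$, or approached in the corresponding limit if $ab=0$. This $\theta$ has sign $\sigma_j$, which proves the formula for $\kappa_j$.

Next we use the refined Young inequality of [14], $\kappa_j\ge\min\{\gamma,1-\gamma\}(\sqrt a-\sqrt b)^2$. For $\gamma\le1/2$ it is the AM-GM inequality $2\gamma\sqrt{ab}+(1-2\gamma)b\ge a^\gamma b^{1-\gamma}$, and the other case is symmetric. Hence $\kappa_j\ge(\sqrt{p_{j,11}}-\sqrt{p_{j,10}})^2/\bar\gamma>0$, and

$$\mu_j^2/\kappa_j\le\bar\gamma\big(\sqrt{p_{j,11}}+\sqrt{p_{j,10}}\big)^2 .$$

By Cauchy–Schwarz, the last square is at most $2\pi_j$, and also at most $p_{j,11}/(1-\gamma)+p_{j,10}/\gamma=p_j$. □

### A.2 Proof of Thm. 1

Write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(u\|q)$ for the relative entropy between Bernoulli distributions. Let $\mathrm{kl}_+(u\|q)=\mathrm{kl}(u\|q)\mathbb 1(u>q)$ and $\psi(x)=x\log x-x+1\ge0$.

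Let $P$ be the law of $Z$, which has finite support, and let $\mathbf P=P^m$. Fix any distribution $\mathbf Q\ll\mathbf P$ of $(Z^1,\dots,Z^m)$. Let $f_i$ be the density, with respect to $P$, of the conditional law of $Z^i$ given $Z^1,\dots,Z^{i-1}$ under $\mathbf Q$. By the chain rule,

$$K:=\mathrm{KL}(\mathbf Q\|\mathbf P)=\sum_{i=1}^m\mathbb E_{\mathbf Q}\int\psi(f_i)\,dP.$$

We attach two costs to each label. Let $d_{ij}=\int_{\{z_j\neq0\}}\psi(f_i)\,dP$, and let $\tilde d_{ij}$ be the relative entropy between the $j$th marginals of $f_iP$ and $P$. Set

$$K_j=\sum_i\mathbb E_{\mathbf Q}\,d_{ij},\qquad \tilde K_j=\sum_i\mathbb E_{\mathbf Q}\,\tilde d_{ij}.$$

For $j\in J$, put $u_j=\mathbf Q(E_j)$, $q_j=\mathbf P(E_j)$ and $L_j=m\kappa_j$. By the chain rule and convexity, $\tilde K_j$ is at least the relative entropy between the laws of $(Z_j^1,\dots,Z^m_j)$ under $\mathbf Q$ and $\mathbf P$. These variables determine $E_j$, so

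$$\mathrm{kl}(u_j\|q_j)\le\tilde K_j. \tag{4}$$

The proof uses four lemmas. The first bounds the total cost over all labels.

**Lemma 2.** *$\sum_jK_j\le sK$ and $\sum_j\tilde K_j\le2sK$.*

*Proof.* The first claim holds because $\psi\ge0$ and each $z$ in the support of $P$ has at most $s$ nonzero coordinates.

For the second, it suffices to prove $\sum_j\mathrm{KL}(Q_j\|P_j)\le2s\,\mathrm{KL}(Q\|P)$ for every $Q\ll P$, where $Q_j,P_j$ are the marginals. By continuity we may assume that each $b_j=dQ_j/dP_j$ is positive. For $\tau\in[0,1]$, let

$$\Psi(\tau)=\log\mathbb E_P\prod_j\big(1+\tau(b_j(Z_j)-1)\big)^{1/(2s)}.$$

Then $\Psi(0)=\Psi'(0)=0$. Put $a_j=(b_j-1)/(1+\tau(b_j-1))$, and let the subscript $\tau$ refer to $P$ reweighted by the product above and normalized. We have

$$\Psi''(\tau)=\frac1{4s^2}\mathrm{Var}_\tau\Big(\sum_ja_j(Z_j)\Big)-\frac1{2s}\sum_j\mathbb E_\tau\, a_j(Z_j)^2.$$

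Two independent draws $Z,Z'$ from the reweighted law differ in at most $2s$ coordinates. By Cauchy–Schwarz,

$$\mathrm{Var}_\tau\Big(\sum_ja_j(Z_j)\Big)=\tfrac12\mathbb E_\tau\Big(\sum_j\big(a_j(Z_j)-a_j(Z_j')\big)\Big)^2\le2s\sum_j\mathrm{Var}_\tau\big(a_j(Z_j)\big).$$

So $\Psi''\le0$, and therefore $\Psi(1)\le0$. The variational formula for relative entropy now gives

$$\frac1{2s}\sum_j\mathbb E_Q\log b_j(Z_j)\le\mathrm{KL}(Q\|P)+\Psi(1)\le \mathrm{KL}(Q\|P).\qquad\square$$

The next lemma gives two lower bounds on $K_j$. Through Eq. (4), the first compares $u_j$ with $q_j$, but loses a factor. The second loses no factor, but compares $u_j$ with the Chernoff bound on $q_j$.

**Lemma 3.** *Let $j\in J$.*

*(a) If $p_j<1/e$, then $\tilde K_j\le\Big(1+\frac1{\log(1/p_j)-1}\Big)K_j$.*

*(b) $K_j\ge\mathrm{kl}_+(u_j\|e^{-L_j})$. In particular, taking $\mathbf Q=\mathbf P$ gives $q_j\le e^{-L_j}$.*

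*Proof.* (a) Fix $i$ and the past. Write $p=p_j$ and $p'=\int_{\{z_j\ne0\}}f_i\,dP$. By Jensen's inequality,

$$p\,\psi(p'/p)\le d_{ij}\qquad\text{and}\qquad\tilde d_{ij}\le d_{ij}+(1-p)\,\psi\Big(\frac{1-p'}{1-p}\Big).$$

With $p_\tau=p+\tau(p'-p)$, Taylor's formula gives

$$(1-p)\,\psi\Big(\frac{1-p'}{1-p}\Big)=(p'-p)^2\int_0^1\frac{1-\tau}{1-p_\tau}d\tau,\qquad p\,\psi(p'/p)=(p'-p)^2\int_0^1\frac{1-\tau}{p_\tau}d\tau.$$

The first integral increases with $p'$ and the second decreases. Their ratio is therefore at most its value at $p'=1$, namely

$$\frac{1-p}{\log(1/p)-1+p}\le\frac1{\log(1/p)-1}.$$

Taking expectations and summing over $i$ proves (a).

(b) Fix $\eta>0$ and $\lambda\ge0$, and let $\kappa=1-\mathbb E_Pe^{-\eta\sigma_jZ_j}$. Define

$$M_i=(e^\lambda-1)\exp\Big(-\eta\sigma_j\sum_{n\le i}Z_j^n-(m-i)\kappa\Big),\qquad V_i=\log(1+M_i).$$

On $E_j$ we have $\sigma_j\sum_nZ^n_j\le0$, so $V_m\ge\lambda\mathbb 1(E_j)$.

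Condition on $Z^1,\dots,Z^{i-1}$ and put $w=e^\kappa M_{i-1}/(1+e^\kappa M_{i-1})$. Then

$$V_i-V_{i-1}=U(Z^i)-\log(1-w+we^{-\kappa}),\qquad\text{where}\quad U(z)=\log(1-w+we^{-\eta\sigma_jz_j}).$$

By concavity of the logarithm, $-\log(1-w+we^{-\kappa})\le w\kappa$. The function $U$ vanishes when $z_j=0$. On $\{z_j\ne0\}$ we apply Fenchel's inequality $f_iU\le\psi(f_i)+e^U-1$, and obtain

$$\int f_iU\,dP\le d_{ij}+\int(e^U-1)\,dP=d_{ij}-w\kappa.$$

So the conditional expectation of $V_i-V_{i-1}$ under $\mathbf Q$ is at most $d_{ij}$. Summing over $i$,

$$\lambda u_j-\log\big(1+(e^\lambda-1)e^{-m\kappa}\big)\le K_j.$$

By Lemma 1 we may let $\kappa\to\kappa_j$. The supremum of the left side over $\lambda\ge0$ is then $\mathrm{kl}_+(u_j\|e^{-L_j})$. □

To combine these two bounds we need two inequalities for Bernoulli distributions.

**Lemma 4.** *Let $0<q<1$ and $0\le u\le1$. Put $\Delta=u-q$, $\Delta_+=\max\{\Delta,0\}$ and $\Lambda=\log(1/q)$. Then*

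*(a) $\mathrm{kl}(u\|q)\ge\Lambda u^2-e^{\sqrt2-1}q$;*

*(b) $\mathrm{kl}(u\|q)\ge\big(\Lambda+1-(1-q)\Delta_+\big)\Delta^2\ge\Lambda\Delta^2$.*

*Proof.* By continuity, assume $0<u<1$. Let $\xi=u(1-u)$, and let $H$ be the binary entropy. Using $\log(1/x)\le(1-x)/\sqrt x$ on $(0,1]$,

$$H(u)-\xi\log\frac1\xi=u^2\log\frac1u+(1-u)^2\log\frac1{1-u}\le\xi\big(\sqrt u+\sqrt{1-u}\big)\le\sqrt2\,\xi.$$

Also, $\mathrm{kl}(u\|q)\ge u\Lambda+(1-u)q-H(u)$, and $\xi(\log(\xi/q)-a)\ge-qe^{a-1}$ for every real $a$. Writing $u=u^2+\xi$ and taking $a=\sqrt2+c$, we get for every real $c$

$$\mathrm{kl}(u\|q)\ge\Lambda u^2+c\,\xi+(1-u)q-qe^{\sqrt2-1+c}. \tag{5}$$

The choice $c=0$ proves (a).

The second inequality in (b) is immediate. For $q\ge1/e$, the first follows from Pinsker's inequality $\mathrm{kl}(u\|q)\ge2\Delta^2$. So let $q<1/e$. By Taylor's formula, $\mathrm{kl}(u\|q)=\Delta^2I(u)$, where

$$I(u)=\int_0^1\frac{(1-\tau)\,d\tau}{(q+\tau\Delta)(1-q-\tau\Delta)}.$$

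The function $I$ is decreasing on $[0,1/2]$. We consider three cases.

*Case 1: $u\le q$.* By AM-GM, $(\frac12-\frac1e)\frac1q+\frac q2\ge\sqrt{1-2/e}>\frac12$. Hence

$$I(u)\ge I(q)=\frac1{2q(1-q)}\ge\frac1{2q}+\frac{1+q}2\ge\frac1{eq}+1\ge\Lambda+1.$$

*Case 2: $u>q$ and $q\le1/30$.* Here $\Lambda\ge3.4$. If $u\le1/3$, then

$$I(u)\ge I(1/3)\ge9\,\mathrm{kl}(1/3\|q)\ge3\Lambda-9H(1/3)\ge3\Lambda-5.73\ge\Lambda+1.$$

If $u\ge1/3$, note that $u^2=\Delta^2+q(2u-q)$, and that

$$\big(1-(1-q)\Delta\big)\Delta^2=\big(1-u+q(1+\Delta)\big)\Delta^2\le u\xi+qu^2(1+u).$$

By Eq. (5) with $c=u$, the difference between $\mathrm{kl}(u\|q)$ and the claimed bound is at least

$$q\Big[3.4\big(2u-\tfrac1{30}\big)+1-u-u^2-u^3-e^{\sqrt2-1+u}\Big].$$

The bracket is concave on $[1/3,1]$ and exceeds $0.5$ at both endpoints, so it is positive.

*Case 3: $u>q$ and $1/30\le q<1/e$.* Put $y=1-2q$, $w=2u-1$ and $\beta=\frac1y\log\frac{1-q}q$, so that $\Delta=(w+y)/2$. We have $\mathrm{kl}(u\|1/2)=T(w^2)$, where $T(X)=\sum_{n\ge1}\frac{X^n}{2n(2n-1)}$. The terms linear in $w$ cancel in $\mathrm{kl}(u\|q)-\beta\Delta^2$, leaving

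$$\mathrm{kl}(u\|q)-\beta\Delta^2=T(w^2)-\beta w^2/4+\text{const}.$$

The left side and its derivative vanish at $w=-y\ne0$. So it equals $T(w^2)-T(y^2)-T'(y^2)(w^2-y^2)$.

For $X,Y\ge0$ and $n\ge2$,

$$X^n-Y^n-nY^{n-1}(X-Y)=(X-Y)^2\sum_{l=0}^{n-2}(l+1)Y^lX^{n-2-l}\ge(n-1)Y^{n-2}(X-Y)^2.$$

We keep the terms $n=2,3,4$ of $T$ and use $(w^2-y^2)^2=16\Delta^2(\Delta-y)^2$. This yields

$$I(u)\ge\beta+\alpha(\Delta-y)^2,\qquad\text{where}\quad\alpha=\tfrac43+\tfrac{16}{15}y^2+\tfrac67y^4.$$

Completing the square,

$$I(u)+(1-q)\Delta-\Lambda-1\ge D-\frac{(1+y)^2}{16\alpha},\qquad\text{where}\quad D=\beta-\Lambda-3q+2q^2.$$

The subtracted fraction is at most $0.09$. Indeed, $y^4\ge y^2-\frac14$ implies

$$1.44\alpha-(1+y)^2\ge0.61-2y+1.77y^2>0.$$

It remains to show that $D\ge0.09$. By the definition of $\beta$,

$$\beta-\Lambda=2q\beta+\log(1-q)\ge2q\beta-q-q^2. \tag{6}$$

Hence $D\ge2q(\beta-2)+q^2$. Moreover, $\beta=\frac1y\log\frac{1+y}{1-y}\ge2+\frac23y^2$.

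For $q\ge1/10$, we use $D\ge\frac43q(1-2q)^2+q^2$. This cubic has derivative $\frac43-\frac{26}3q+16q^2>0$, and it exceeds $0.095$ at $q=1/10$.

For $1/30\le q\le1/10$, Eq. (6) and $\beta\ge2$ give $\beta\ge\Lambda+\frac52q$, so $D\ge2q(\Lambda-2)+6q^2$. This function of $q$ has second derivative $12-2/q<0$, and it exceeds $0.09$ at both endpoints. □

We can now prove the key estimate, in which $K_j$ has coefficient one.

**Lemma 5.** *For every $j\in J$, $\ L_j(u_j-q_j)^2\le K_j+e^{\sqrt2}p_j$.*

*Proof.* Drop the index from $L_j,u_j,q_j,p_j$, and put $\bar q=e^{-L}$. By Lemma 3(b), $q\le\bar q<1$. If $q=0$ then $u=0$, so assume $q>0$. Define $\Delta$ and $\Lambda$ as in Lemma 4.

Suppose first that $\bar q\le ep$. If $u\le\bar q$, then $L\Delta^2\le L\bar q^2\le\bar q\le ep$. If $u>\bar q$, then Lemma 4(a), applied with $\bar q$, and Lemma 3(b) give

$$L\Delta^2\le Lu^2\le\mathrm{kl}(u\|\bar q)+e^{\sqrt2-1}\bar q\le K_j+e^{\sqrt2}p.$$

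Suppose now that $\bar q>ep$, that is, $\log(1/p)-1>L$. Let $\varepsilon=\Lambda-L\ge0$ and $\rho=(1-q)\Delta_+\le1$. Lemma 4(b) reads

$$\mathrm{kl}(u\|q)\ge(L+1+\varepsilon-\rho)\Delta^2. \tag{7}$$

If $\varepsilon\ge\rho$, then Eqs. (4) and (7) and Lemma 3(a) give $(L+1)\Delta^2\le(1+1/L)K_j$. Hence $L\Delta^2\le K_j$.

If $\varepsilon<\rho$, then $\Delta>0$. Since $(u-x)_+/(1-x)$ is nonincreasing in $x$,

$$\mathrm{kl}(u\|q)-\mathrm{kl}_+(u\|\bar q)=\int_q^{\bar q}\frac{(u-x)_+}{x(1-x)}dx\le\frac{\varepsilon\Delta}{1-q}=\frac\varepsilon\rho\Delta^2.$$

Together with Lemma 3(b) and Eq. (7), this gives

$$K_j\ge\Big(L+1+\varepsilon-\rho-\frac\varepsilon\rho\Big)\Delta^2=\Big(L+(1-\rho)\Big(1-\frac\varepsilon\rho\Big)\Big)\Delta^2\ge L\Delta^2.\qquad\square$$

We now finish the proof of the theorem. By Eq. (3) and Cauchy–Schwarz,

$$\big(\mathbb E_{\mathbf Q}R_\varphi-\mathbb E_{\mathbf P}R_\varphi\big)^2\le\frac vm\cdot\frac1s\sum_{j\in J}L_j(u_j-q_j)^2.$$

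Each summand is bounded by Lemma 5. It is also at most $\tilde K_j$, by Lemma 4(b), Eq. (4) and $q_j\le e^{-L_j}$. Using Lemma 2 and $\sum_jp_j\le s$, we conclude that

$$\big(\mathbb E_{\mathbf Q}R_\varphi-\mathbb E_{\mathbf P}R_\varphi\big)^2\le\frac vm\min\big\{2K,\ K+e^{\sqrt2}\big\}. \tag{8}$$

Let $\mathcal A$ be either tail event. We may assume $\mathbf P(\mathcal A)>0$, and take $\mathbf Q=\mathbf P(\cdot\mid\mathcal A)$. Then $K=\log(1/\mathbf P(\mathcal A))$, and the left side of Eq. (8) is at least $t^2$. Solving for $\mathbf P(\mathcal A)$ gives both bounds, since $\exp(e^{\sqrt2})<62$. □

### A.3 Proof of Thm. 2

Let $d=z\sqrt{\gamma(1-\gamma)/m}$, with $m$ large enough that $\gamma+d<1$. Let $h$ always output the labels $1,\dots,s$. The true label set is $\{1,\dots,s\}$ with probability $\gamma+d$, and is empty otherwise. For $j\le s$ we have $\mu_j=d$ and

$$\kappa_j=1-e^{-\mathrm{kl}(\gamma\|\gamma+d)}=(1+o(1))\frac{d^2}{2\gamma(1-\gamma)}.$$

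Hence $v\to2\gamma(1-\gamma)$.

All $s$ labels are pruned when a $\mathrm{Binomial}(m,\gamma+d)$ variable falls below $m\gamma$, and none is pruned otherwise. By the central limit theorem, the probability $q$ of pruning tends to $\Phi(-z)$. With $t_m=d(1-q)$, the event $R_\varphi-\mathbb ER_\varphi\ge t_m$ is exactly the event of pruning. This proves the three limits.

As $z\to\infty$, we have $\log\Phi(-z)\sim-z^2/2$ and $\Phi(z)\to1$. So for any $C$ and any $c>1$, a large enough $z$ satisfies $\Phi(-z)>C\exp(-cz^2\Phi(z)^2/2)$. This rules out the first bound. The second is ruled out because $v\to1/2$ when $\gamma=1/2$. □

### A.4 Proof of Thm. 3

We keep the notation of Section A.2. By Lemma 1, $L_j\ge m\mu_j^2/(2\pi_j)$. Since $|\mu_j|\le\pi_j$ and $\max_{x\ge0}xe^{-mx^2/(2\pi_j)}=\sqrt{\pi_j/(em)}$, we have

$$\frac1s\sum_{j\in J}|\mu_j|e^{-L_j}\le B.$$

Lemmas 3(b) and 4(b) give $u_j\le e^{-L_j}+\sqrt{K_j/L_j}$. By Cauchy–Schwarz and Lemma 2,

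$$\mathbb E_{\mathbf Q}F\le B+\sqrt{vK/m}.$$

Taking $\mathbf Q=\mathbf P$ gives $\mathbb EF\le B$. Conditioning on $\{F\ge B+t\}$ gives $\Pr(F\ge B+t)\le e^{-mt^2/v}$. The first two claims now follow from Eq. (3).

Under the power law, let $n=\lceil m^{1/r}\rceil$. Then

$$sB\le\sqrt{\frac Am}\sum_{j\le n}j^{-r/2}+\frac{A\,n^{1-r}}{r-1}.$$

The last term is $O(m^{1/r-1})$. The sum is $O(n^{1-r/2})$, $O(\log n)$ or $O(1)$ according as $r<2$, $r=2$ or $r>2$. This gives the three rates.

For the converse, take $k=n\le m$ and $b=\min\{1/2,\,2^{-r}A\}$. Let $\mathcal X=\{0,1,\dots,n\}$. Each instance $j\ge1$ has probability $b/m$, and $h$ assigns it the single label $j$. Instance $0$ carries the remaining mass and has no predicted or true labels. Independent fair coins, tossed once, decide whether the true label set of instance $j$ is $\{j\}$ or empty. For every outcome of the coins, $\pi_j\le b/m\le An^{-r}\le Aj^{-r}$.

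Instance $j$ is absent from the sample with probability at least $1-b\ge1/2$. Given this event, the sample is independent of the $j$th coin, so any procedure disagrees with the oracle on label $j$ with probability $1/2$. Each disagreement costs at least $(1-\bar\gamma)b/(sm)$. Averaged over the coins, the expected gain therefore falls short of $G$ by at least

$$\frac{(1-\bar\gamma)\,b\,n}{4sm}\ge\frac{(1-\bar\gamma)\,b}{4s}\,m^{-(1-1/r)}.$$

The same holds for some fixed outcome of the coins. □

### A.5 Proof of Thm. 4

We may ignore labels with $p_j=0$. Let $\mu_j(g)=\mathbb E[Z_jg(\mathbf x)]$, let $g_j^*$ minimize it over $\mathcal G_j$, and put $F_j=\mu_j(\hat g_j)-\mu_j(g_j^*)$. Then $R$ equals $\frac1s\sum_jF_j$ plus a constant.

Fix $g\in\mathcal G_j$ with $\varepsilon=\mu_j(g)-\mu_j(g_j^*)>0$. The variable $W=Z_j\,(g(\mathbf x)-g^*_j(\mathbf x))$ lies in $[-1,1]$, has mean $\varepsilon$, and vanishes outside an event of probability $p_j$. By convexity,

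$$\inf_{\eta>0}\mathbb Ee^{-\eta W}\le\inf_{\eta>0}\big(1-p_j+p_j\cosh\eta-\varepsilon\sinh\eta\big)=1-p_j+\sqrt{p_j^2-\varepsilon^2}\le e^{-\varepsilon^2/(2p_j)}.$$

So $g$ is selected with probability at most $e^{-m\varepsilon^2/(2p_j)}$. By a union bound, $X_j=mF_j^2/(4p_j)$ satisfies $\Pr(X_j\ge x)\le\min\{1,Ne^{-2x}\}$. Integrating gives $\mathbb Ee^{X_j}\le2\sqrt N$.

Now replace coordinate $j$ of $Z$ by the tuple $(Z_j,(g(\mathbf x))_{g\in\mathcal G_j})$ when $Z_j\ne0$, and leave it equal to $0$ otherwise. The new vector has finite support and at most $s$ nonzero coordinates, so Lemma 2 applies to it with the same proof. The $m$ sampled values of coordinate $j$ determine $F_j$.

The weighted Pinsker inequality of [7] states that, for probability measures $Q,P$ and measurable $\phi\ge0$,

$$\Big(\int\phi\,d|Q-P|\Big)^2\le2\Big(1+\log\int e^{\phi^2}dP\Big)\mathrm{KL}(Q\|P).$$

We apply it to the laws of the $m$ values of coordinate $j$, with $\phi=\sqrt{X_j}$. This gives

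$$\big(\mathbb E_{\mathbf Q}F_j-\mathbb E_{\mathbf P}F_j\big)^2\le(14+4\log N)\,\frac{p_j\tilde K_j}m.$$

By Cauchy–Schwarz, Lemma 2 and $\sum_jp_j\le s$,

$$\big(\mathbb E_{\mathbf Q}R-\mathbb E_{\mathbf P}R\big)^2\le(28+8\log N)\,\frac Km.$$

Conditioning on either tail event, as in Section A.2, completes the proof. □
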